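# The Communication Complexity of Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual stochastic block model, a graph and a matrix of node covariates can together reveal communities that neither reveals alone. We ask how many bits must be exchanged when the two are held by different parties. For graphs of polynomial degree, and for the Gaussian version of the model, the answer is $\Theta(n\log n)$ throughout the region where both sources are needed. The lower bound is unconditional and allows any number of rounds and unlimited computation. For every large average degree $d$ it gives $\Omega(n\log d)$. At bounded degree, no protocol with boundedly many rounds improves by more than a constant factor on sending the whole graph. As a consequence, computing the leading eigenvector of a sum of two matrices with a constant spectral gap has communication complexity $\Theta(n\log n)$.

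## 1 Introduction

Networks usually come with node attributes, and both carry information about the communities. Deshpande, Montanari, Mossel and Sen [DMMS18] showed that using both can be a necessity. In their model the graph has signal-to-noise ratio $\lambda^2$, the covariates have signal-to-noise ratio $\mu^2/\gamma$, and recovery becomes possible when the *sum* exceeds one. There is therefore a region in which each source is useless and the pair is informative.

This does not say how closely the sources must be combined. Practitioners often compress each source into a few numbers per node, or let two learners exchange tentative labels. Sometimes they must, because the links and the attributes belong to different organizations. The labels take only $n$ bits to write down, so one might hope that $O(n)$ well-chosen bits are enough. Belief propagation uses more: it passes a vector between the sources at each of about $\log n$ iterations.

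We measure the cost of combining by two-party communication complexity. Our contributions are the following.

**Tight bound.** For polynomial degree, and in the Gaussian model, weak recovery takes $\Theta(n\log n)$ bits whenever both sources are needed. The logarithm is a property of the problem, whatever method is used.

**Sparse graphs.** For every large degree $d$, at least $cn\log d$ bits are needed. For fixed $d>1$ and a fixed number of rounds, the cost is $\Theta(n\log n)$, the description length of the graph.

**A multi-scale inequality.** We prove that each doubling of the information about the labels costs, on average, order $n$ new bits. The proof draws many posterior samples at each of many stages of the conversation and tests them against the data all at once.

Section 2 states the model and results, and Section 3 discusses earlier work. Section 4 gives the optimal protocol, and Section 5 outlines the lower bound. The proofs are in the appendices.

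## 2 Model and main results

The labels $v$ are uniform in $\{\pm1\}^n$. The following observations, which we call *sources*, are independent given $v$. The graph $G$ has average degree $d=d(n)\in(1,n/2]$ and independent edges, and the covariates form a $p\times n$ matrix $B$:

$$\mathbb P(ij\in G\mid v)=\frac{d+\lambda\sqrt{d(1-d/n)}\,v_iv_j}{n},\qquad B=\sqrt{\mu/n}\;uv^{\mathsf T}+Z. \tag{1}$$

Here $u\sim\mathsf N(0,I_p)$, $Z$ has independent standard normal entries, and $n/p\to\gamma\in(0,\infty)$. We put $\kappa=\mu^2/\gamma$. This is the model of [DMMS18], with $B$ rescaled and with a factor $1-d/n$ that matters only for dense graphs. In the *Gaussian model* the graph is replaced by

$$A=\lambda vv^{\mathsf T}/n+W, \tag{2}$$

where $W$ is a GOE matrix with off-diagonal variance $1/n$.

The *accuracy* of an estimator $\hat v$ with $\|\hat v\|^2\le n$ is $\mathbb E\langle\hat v,v\rangle^2/n^2$. Weak recovery means accuracy bounded away from zero.

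**Theorem 1** ([DMMS18, LS20]). *In the Gaussian model, and in the graph model with fixed $d>1$, weak recovery is possible if $\lambda^2+\kappa>1$ and impossible if $\lambda^2+\kappa<1$.*

We are concerned with the region where both sources are needed:

$$\lambda^2<1,\qquad\kappa<1,\qquad\lambda^2+\kappa>1. \tag{3}$$

Party 1 holds $G$ (or $A$) and party 2 holds $B$. In a *protocol* they use shared randomness and exchange bits, the speaker being determined by the earlier bits. There is no limit on computation or on the number of rounds. At the end a designated party outputs $\hat v$, using its own data and the transcript. Let $K_1,K_2$ be the largest numbers of bits that the two parties may send. Let $\mathsf K_n(\varepsilon)$ be the least value of $K_1+K_2$ among protocols of accuracy at least $\varepsilon$.

Our main result is the following.

**Theorem 2.** *Consider the graph model in the region (3).*

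1. *For each $\varepsilon>0$ there are $c,d_0>0$ such that, for $d\ge d_0$ and large $n$, every protocol with accuracy $\varepsilon$ and $K_1\le nd^{1/5}$ has*
$$K_2\ge c\,n\log d .$$
2. *There are $\varepsilon_0,C>0$ such that, for $d\ge(\log n)^5$ and large $n$, a polynomial-time protocol attains accuracy $\varepsilon_0$ with $Cn\log n$ bits.*

*In particular, if $d\ge n^a$ for some $a>0$, then $\mathsf K_n(\varepsilon)=\Theta(n\log n)$ for every $\varepsilon\in(0,\varepsilon_0]$.*

**Theorem 3.** *Both parts of Theorem 2 hold in the Gaussian model, with $d$ replaced by $n$. Thus $\mathsf K_n(\varepsilon)=\Theta(n\log n)$ throughout (3).*

The lower bound also holds, with the same proof, when party 1 holds a second covariate matrix below its own threshold. This is principal component analysis with the samples divided between two machines. There is also a consequence for worst-case inputs.

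**Corollary 4.** *Let $C$ be a large constant and $c,\eta>0$ small constants. Two parties hold symmetric $n\times n$ matrices $M_1,M_2$ of norm at most $C$. They are promised that $M_1+M_2$ has one eigenvalue at least $1+c$ and all others in $[0,1-c]$. Finding a leading unit eigenvector to within distance $\eta$, with probability $1/2$, has communication complexity $\Theta(n\log n)$.*

At bounded degree, party 1 can send the entire graph with $O(n\log n)$ bits. With boundedly many rounds this is optimal.

**Theorem 5.** *Fix $d>1$, an integer $r$, and parameters in (3). Any protocol consisting of $r$ messages of total length $o(n\log n)$ has accuracy $o(1)$. A single message of $O(n\log n)$ bits achieves weak recovery.*

Hence no embedding of the graph with $o(\log n)$ bits per node, however it is computed, permits weak recovery when combined with the covariates.

One case remains open. For $d=n^{o(1)}$ and unlimited rounds we expect a lower bound of order $n\log n$, but we prove only $cn\log d$.

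## 3 Related work

The threshold in Theorem 1 was conjectured in [DMMS18] and proved there for the Gaussian model and for large degree. Lu and Sen [LS20] proved it for all $d>1$, and Gong, Huang and Li [GHL26] treated several graphs. Duranthon and Zdeborová [DZ23] studied the optimal overlap. Yang, Sen and Lu [YSL26] analyzed spectral methods obtained by linearizing message passing in multi-view models, and our matrix $H$ below is of this kind. These works give the estimator all the data.

The closest lower bounds restrict how the matrix is accessed. Simchowitz, El Alaoui and Recht [SER18] showed that $\Omega(\log n)$ matrix-vector products are needed to find a planted eigenvector. Kacham and Woodruff [KW23] showed that $k$ linear measurements per round require $\Omega(\log(n^2/k)/\log\log n)$ rounds. Our messages are arbitrary functions of the data. Moreover, a bound on rounds does not give a bound of $n\log n$ on bits, because the early messages could be short.

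Communication bounds for estimation are often derived from strong data processing inequalities [BGM+16, HLPS19]. Tan and Han [TH26] study distributed covariance estimation, and Ke and Honorio [KH21] study one-shot federated community detection. Garg, Hastings, Pabbaraju and Sharan [GHPS26] prove memory bounds for planted bicliques and sparse PCA. These results do not give Theorems 2 and 3.

We borrow several tools. The use of many nearly orthogonal replicas, and the recentering that produces the Thouless–Anderson–Palmer (TAP) correction, come from Subag [Sub18] and Chen, Panchenko and Subag [CPS23]. Decorrelation by revealing a few labels is due to Montanari [Mon08] and Raghavendra and Tan [RT12]. We compare graphs with Gaussian matrices by Lindeberg's method [Cha06, DAM17]. The second moment computation and the Sudakov–Fernique bound follow [DMMS18], and the protocol is a noisy power method [HP14].

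## 4 Power iteration: protocol and prediction

Let $\bar A_{ij}=(\mathbf 1\{ij\in G\}-d/n)/\sqrt{d(1-d/n)}$ for $i\ne j$, and $\bar A_{ii}=0$. With $\beta=\mu/(1+\mu)$, define

$$H_A=\lambda A-\lambda^2I,\qquad H_G=\lambda\bar A-\lambda^2I,\qquad H_B=\frac{\beta B^{\mathsf T}B-\mu pI}{n}.$$

Let $H=H_G+H_B$, or $H=H_A+H_B$ in the Gaussian model.

**Lemma 6.** *Assume (3), and $d\ge(\log n)^5$ in the graph model. There are $c,c',C>0$ such that the following holds with probability at least $c'$ for large $n$. We have $\|H\|\le C$, the top eigenvalue of $H$ is at least $1-c/2$, all others are at most $1-c$, and the top unit eigenvector $\varphi$ satisfies $|\langle\varphi,v\rangle|\ge c'\sqrt n$. In the Gaussian model the probability tends to one.*

After adding a multiple of $I$ and rescaling, the parties hold matrices $M_1,M_2$ as in Corollary 4. Fix a small constant $\delta$ and a large constant $R$. The protocol starts from a shared $x_0\sim\mathsf N(0,I_n)$ and repeats three steps.

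1. Party $\ell$ rounds the coordinates of $M_\ell x_t$ to adjacent multiples of $\delta$, independently and without bias, and sends the result.
2. Both parties set $x_{t+1}$ to be the sum of the two messages.
3. If $\|x_{t+1}\|\ge R\sqrt n$, they stop and output its direction.

Each iteration costs $O(n)$ bits, and $O(\log n)$ iterations suffice.

Here is a heuristic reason why this should be optimal. Suppose the current posterior mean $m$ has $\|m\|^2=q\ll n$. The reply $H_Bm$ contains about $q$ bits of information on $v$, spread evenly over $n$ noisy coordinates. Conveying a constant fraction of it takes order $n$ bits, however small $q$ is. Since $q$ must double about $\log n$ times, the total is of order $n\log n$.

This is not a proof. A general protocol may interleave single bits, or send hashes that become informative much later, and its posterior need not resemble a product measure.

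## 5 Proof overview

Write $\imath(\cdot\,;\cdot\mid\cdot)$ for the information density, the log-likelihood ratio whose mean is $I(\cdot\,;\cdot\mid\cdot)$. In the Gaussian model set $d=n$. Put $\Delta=nd^{-1/20}$. For random variables, write

$$U\lesssim V\quad\text{if}\quad\mathbb E(U-V)_+\le C\Delta,$$

and $U\approx V$ if both $U\lesssim V$ and $V\lesssim U$.

The first ingredient says that a source below its threshold amplifies information by at most a constant factor. Think of $\imath(v;\Pi\mid Y)$ as what the holder of $Y$ has learned from a transcript $\Pi$.

**Proposition 7.** *Let $Y$ be $G$ or $A$ with $\lambda^2<1$, or $B$ with $0<\kappa<1$. Let $\Pi$ be any finite-valued random variable, jointly distributed with $(v,Y)$, such that $I(Y;\Pi)=O(nd^{1/5})$. Then*

$$\imath(v;\Pi)\lesssim C\,\imath(v;\Pi\mid Y). \tag{4}$$

*Further, if $U\ge0$ and $\imath(v;\Pi\mid Y)\lesssim U$, then*

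$$\mathbb E\big\|\mathbb E[vv^{\mathsf T}\mid Y,\Pi]\big\|_F^2\le C\,\mathbb E(U\wedge n)^2+Cn\Delta. \tag{5}$$

The second ingredient charges all stages of a conversation to a single budget.

**Proposition 8.** *Let $\Pi$ be finite-valued and jointly distributed with $(v,B)$. Let $\Pi_1,\dots,\Pi_N$ be functions of $\Pi$, each a function of the next. Put $S_i=\mathbb E[vv^{\mathsf T}\mid B,\Pi_i]$ and $D_i=I(v;B)-I(v;B\mid\Pi_i)$. For all positive integers $k_1,\dots,k_N$,*

$$I(B;\Pi)\ \ge\ \sum_ik_iD_i-\frac Cn\sum_{i\le j}k_ik_j\big(\mathbb E\|S_i\|_F^2+1\big). \tag{6}$$

To combine them, stop the protocol when the information contributed by party 2 first reaches $q_i=2^iq_0$. A successful protocol passes order $\log d$ such levels. At level $i$ we have $D_i\ge cq_i$, and Proposition 7, applied to both sources, gives $\mathbb E\|S_i\|_F^2\le Cq_i^2$.

Now take $k_i$ close to $\eta n/q_i$ for a small constant $\eta$. Each level contributes order $\eta n$ to the first sum in (6). Since the $k_i$ decay geometrically, it contributes only order $\eta^2n$ to the second. Hence $I(B;\Pi)\ge cn\log d$.

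## A Preliminaries

Throughout, $\lambda^2<1$, $0<\kappa<1$, and $n$ is large. Constants do not depend on $n$ or $d$, except in Appendix E, where $d$ is fixed. Lemmas 9, 11 and 12 hold for all $d>1$. Elsewhere in Appendices A–D, $d$ exceeds a large constant.

If $\mathbb Ee^{U}\le1$, then $\mathbb EU_+\le1$. Every information density satisfies $\mathbb Ee^{-\imath}\le1$. Hence $\imath\gtrsim0$, and $\imath\approx0$ whenever $\mathbb E\imath=O(\Delta)$.

For a source $Y$, let $P_Y$ be its law and $Q$ its law when $\lambda=\mu=0$. For $w\in\mathbb R^n$ put $\tau_w=1+\mu\|w\|^2/n$ and

$$L_A(w)=\frac\lambda2\langle w,Aw\rangle-\frac{\lambda^2\|w\|^4}{4n},\qquad L_B(w)=\frac{\mu\|Bw\|^2}{2n\tau_w}-\frac p2\log\tau_w .$$

These are the log-likelihood ratios against $Q$ when the label vector is $w$. Define $L_G$ as $L_A$ with $\bar A$ in place of $A$.

**Lemma 9.** *Let $V$ have conditional law $\nu$ given $(Y,\Pi)$, and let $\nu_0$ be a probability measure depending only on $\Pi$. Suppose $\int e^{T(y,\Pi,V)}Q(dy)\le1$ for all values of $(\Pi,V)$. Then*
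$$\mathbb E\,T(Y,\Pi,V)\le \mathrm{KL}(P_Y\|Q)+I(Y;\Pi)+\mathbb E\,\mathrm{KL}(\nu\|\nu_0).$$

*Proof.* The right side is the relative entropy of the law of $(Y,\Pi,V)$ with respect to $Q\otimes P_\Pi\otimes\nu_0$. Apply the Gibbs variational inequality. ∎

**Lemma 10.** *Let $w^1,\dots,w^k\in[-2,2]^n$, with $k\le\sqrt d$ if $Y=G$. There is a function $T(Y)$ with $\mathbb E_Qe^T\le1$ and*
$$T\ge\sum_aL_Y(w^a)-\sum_{a\ne b}\chi(w^a,w^b)-\mathbf 1\{Y=G\}\,\frac{Ck^2n}{\sqrt d}.$$
*Here $\chi(w,w')=C\langle w,w'\rangle^2/n$ for $A$ and $G$, while for $B$*
$$\chi(w,w')=\frac{\mu^2\langle w,w'\rangle\langle Bw,Bw'\rangle}{2n^2\tau_w\tau_{w'}}.$$
*If $w,w'\in[-2,2]^n$ are i.i.d. given a $\sigma$-field containing $Y$, with conditional second moment matrix $\Gamma$, then $\mathbb E\chi(w,w')\le C(\mathbb E\|\Gamma\|_F^2+1)/n$.*

*Proof.* Let $\Theta=\sum_aw^a(w^a)^{\mathsf T}$. For $A$ take $T=\lambda\langle\Theta,A\rangle/2-\lambda^2\|\Theta\|_F^2/(4n)$.

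For $G$, the variables $\lambda\Theta_{ij}\bar A_{ij}$, $i<j$, are independent and centered under $Q$. They have variance $\lambda^2\Theta_{ij}^2/n$ and are bounded by $Ck/\sqrt d$. So the same $T$ works once its second term is multiplied by $1+Ck/\sqrt d$.

For $B$, let $T$ be the log-likelihood ratio for independent rows with law $\mathsf N(0,I+\mu\Theta/n)$. Let $\mathsf W$ have columns $w^a$, and put $M=I_k+\mu\mathsf W^{\mathsf T}\mathsf W/n$. Then
$$T=\frac{\mu}{2n}\operatorname{tr}\big(B\mathsf WM^{-1}\mathsf W^{\mathsf T}B^{\mathsf T}\big)-\frac p2\log\det M .$$
Let $D$ be the diagonal part of $M$. The claimed bound follows from $\det M\le\det D$ and $M^{-1}\succeq2D^{-1}-D^{-1}MD^{-1}$.

The last assertion is immediate for $A$ and $G$. For $B$, the conditional mean of $\chi$ is $\mu^2\operatorname{tr}(\Gamma'B^{\mathsf T}B\Gamma')/(2n^2)$ with $0\preceq\Gamma'\preceq\Gamma$. Use $\|\Gamma\|_F\le4n$ and the fact that $\mathbb E(\|B\|^2-Cn)_+$ is exponentially small. ∎

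**Lemma 11.** *For any $\sigma$-field $\mathcal F$ there is a deterministic set $J\subset[n]$ with $|J|\le\sqrt n$ and $\mathbb E\|\mathrm{Cov}(v\mid\mathcal F,v_J)\|_F^2\le n^{3/2}$.*

*Proof.* Revealing $v_i$ lowers the expected trace of the conditional covariance by at least $\mathbb E\sum_j\mathrm{Cov}_{ij}^2$. While the claimed bound fails, some $i$ lowers it by more than $\sqrt n$. The trace starts at $n$ or less. ∎

**Lemma 12.** *We have $\mathrm{KL}(P_Y\|Q)\le C$. There is $\xi>0$ such that, for any finite-valued $\Pi$ and any $m=m(Y,\Pi)\in[-1,1]^n$,*
$$\mathbb E\Big(\frac{\xi}{4n}\big(2\langle m,v\rangle^2-\|m\|^4\big)-\imath(v;\Pi\mid Y)\Big)_+\le C\sqrt n .$$

*Proof.* Let $Y'=\sqrt\xi\,vv^{\mathsf T}/n+W'$, where $W'$ is a GOE matrix independent of everything else, with law $Q'$. We first show that, for small $\xi$,

$$\mathrm{KL}(P_{Y,Y'}\|Q\otimes Q')\le C. \tag{7}$$

For label vectors $v,v'$ put $\rho=\langle v,v'\rangle^2/(2n)$. The $Q$-mean of the product of the two likelihood ratios is $e^{\lambda^2\rho}$ for $A$. For $G$ it is $\prod_{i<j}(1+\lambda^2v_iv_jv'_iv'_j/n)\le e^{\lambda^2\rho}$.

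For $B$, condition on $\|u\|^2\le(1+\xi)p$. The mean is then $\mathbb Ee^{\mu\langle u,u'\rangle\langle v,v'\rangle/n}\le Ce^{(1+2\xi)\kappa\rho}$. The discarded event has exponentially small probability, and by convexity it adds $o(1)$ to the relative entropy.

The source $Y'$ contributes a factor $e^{\xi\rho}$. For independent uniform $v,v'$ and $0\le a<1$ we have $\mathbb Ee^{a\rho}\le(1-a)^{-1/2}$. So the likelihood ratio has bounded second moment, which gives (7) and the first claim.

Since $Y'$ is independent of $(Y,\Pi)$ given $v$, the chain rule gives
$$\imath(v;\Pi\mid Y)=\imath(v;\Pi\mid Y,Y')+\log\frac{dP_{Y'\mid Y,\Pi}}{dQ'}-\log\frac{dP_{Y'\mid Y}}{dQ'} .$$
The negative part of the first term has mean at most one. The last term is bounded in $L^1$, by (7).

To bound the middle term, let $L'=\sqrt\xi\langle m,Y'm\rangle/2-\xi\|m\|^4/(4n)$. Given $(Y,\Pi)$ this is a log-likelihood ratio against $Q'$. So the exponential of $L'$ minus the middle term has mean at most one. Finally, $L'$ differs from $\xi(2\langle m,v\rangle^2-\|m\|^4)/(4n)$ by $\sqrt\xi\langle m,W'm\rangle/2$, which is $O(\sqrt n)$ in $L^1$. ∎

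**Lemma 13.** *Let $\mathcal S$ be $[-1,1]^n\times[-1,1]^n$ or its diagonal. Let $|\alpha|\le1$, and let $\Psi:\mathcal S\to\mathbb R$ be deterministic and $O(n)$-Lipschitz for the sup norm. Conditionally on $v$,*
$$\Big|\mathbb E\sup_{\mathcal S}\big(\alpha\langle x,\bar Ay\rangle+\Psi\big)-\mathbb E\sup_{\mathcal S}\big(\alpha\langle x,Ay\rangle+\Psi\big)\Big|\le Cnd^{-1/7}.$$

*Proof.* We have $\mathbb E\sum|\bar A_{ij}|\le Cn\sqrt d$ and $\mathbb E\|A\|\le C$. So restricting to a grid of mesh $1/\lceil d\rceil$ and deleting the diagonal of $A$ costs $O(n/\sqrt d)$. Replace the maximum by $b^{-1}\log\sum\exp(b\,\cdot)$, at a cost $O(n\log d/b)$.

The second and third derivatives of this function in one matrix entry are $O(b)$ and $O(b^2)$. The entries $\bar A_{ij}$ and $A_{ij}$ have equal means. The difference of their variances, and their third absolute central moments, are $O(1/(n\sqrt d))$. Exchanging the entries one at a time therefore costs $O(nb^2/\sqrt d)$. Take $b=d^{1/6}$. ∎

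**Lemma 14.** *There are $c>0$ and $e=e(Y)\ge0$ with $\mathbb Ee\le C\Delta$ such that, for all $x,y\in[-1,1]^n$,*
$$\langle x,H_Yx\rangle\le(1-c)\|x\|^2+e,\qquad\langle x,H_Yy\rangle\le C\|x\|\|y\|+e .$$

*Proof.* Below the spectral thresholds, $\|A\|\to2$ [CDF09] and $\|B\|/\sqrt n\to1+\gamma^{-1/2}$ [BS06]. Gaussian concentration gives exponentially small tails. The claims for $A$ and $B$ follow, because
$$2|\lambda|-\lambda^2<1,\qquad\beta(1+\gamma^{-1/2})^2-\frac\mu\gamma=1-\frac{(1-\sqrt\kappa)^2}{1+\mu}<1 .$$
For $G$, take $e=\sup_{x,y}\big(\langle x,\bar Ay\rangle-(2+\eta)\|x\|\|y\|\big)$ with a small constant $\eta$, and apply Lemma 13. ∎

## B Proof of Proposition 7

Write $L=L_Y$. Choose $J$ by Lemma 11 for $\mathcal F=\sigma(Y,\Pi)$. Let $\bar m$ and $\Sigma$ be the mean and covariance of $v$ given $(Y,\Pi,v_J)$. Let $m\in[-1,1]^n$ be $\bar m$ rounded to a grid of mesh $1/\lceil d\rceil$, and put $\Pi^+=(\Pi,v_J,m)$.

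Then $I(Y;\Pi^+)=O(nd^{1/5})$. Since $m$ is a function of $(Y,\Pi,v_J)$ and $v_J$ has entropy $O(\sqrt n)$,

$$\imath(v;\Pi^+\mid Y)\approx\imath(v;\Pi\mid Y),\qquad\imath(v;\Pi)\lesssim\imath(v;\Pi^+). \tag{8}$$

**Step 1: orthogonality.** Suppose $z$ is a function of $(Y,\Pi^+)$ with $\|z\|\le C\sqrt n$. Then
$$\mathbb E|\langle v-m,z\rangle|\le C\sqrt{n\,\mathbb E\|\Sigma\|_F}+Cn/d\le C\Delta .$$
By Lemma 14 and the minimax theorem, $H_Ym=z+z'$ with $\|z\|\le C\sqrt n$ and $\|z'\|_1\le e$. Hence

$$\langle v-m,m\rangle\approx0,\qquad\langle v-m,H_Ym\rangle\approx0. \tag{9}$$

Because $m$ is part of $\Pi^+$ and $\cosh t\le e^{t^2/2}$, the exponential of $\langle m,v\rangle-\|m\|^2/2-\imath(v;\Pi^+)$ has mean at most one. Together with (9) and Lemma 12, this gives

$$\tfrac12\|m\|^2\lesssim\imath(v;\Pi^+),\qquad\|m\|^4/n\lesssim C\,\imath(v;\Pi^+\mid Y). \tag{10}$$

**Step 2: centered replicas.** We claim that

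$$L(v-m)\lesssim\imath(v;Y\mid\Pi^+). \tag{11}$$

Let $\mathcal E$ be the set of $(v,Y,\Pi^+)$ on which the left side exceeds the right. Let $k=\lceil d^{1/4}\rceil$, and draw $v^1,\dots,v^k$ independently from the law of $v$ given $(Y,\Pi^+)$. If $(v^a,Y,\Pi^+)\in\mathcal E$, set $V^a=v^a$ and $w^a=v^a-m$. Otherwise set $V^a=\star$ and $w^a=0$.

The vectors $w^a$ are functions of $(\Pi^+,V)$. Their conditional second moment satisfies $\Gamma\preceq\Sigma+(\bar m-m)(\bar m-m)^{\mathsf T}$, so $\mathbb E\|\Gamma\|_F^2\le2n^{3/2}+2n^2d^{-4}$.

Take $\nu_0=(\frac12P_{v\mid\Pi^+}+\frac12\delta_\star)^{\otimes k}$. Then
$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le k\,\mathbb E[\mathbf 1_{\mathcal E}\,\imath(v;Y\mid\Pi^+)]+k\log2 .$$
Apply Lemma 9 to the function $T$ of Lemma 10, use $L(0)=0$, and divide by $k$. This yields
$$\mathbb E\big(L(v-m)-\imath(v;Y\mid\Pi^+)\big)_+\le C\Big(\frac{nd^{1/5}}k+\frac kn\mathbb E\|\Gamma\|_F^2+\frac{kn}{\sqrt d}+1\Big)\le C\Delta ,$$
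which is (11).

**Step 3: the TAP correction.** We have $\imath(v;Y)\lesssim\log(dP_{Y\mid v}/dQ)$, since the exponential of the difference has mean at most one. For $A$ and $B$ the right side equals $L(v)$. For $G$, both it and $L(v)$ are sums of independent terms given $v$, with mean $\lambda^2n/4+O(n/\sqrt d)$ and variance $O(n)$. In all cases, therefore, $\imath(v;Y)\lesssim L(v)$. By the chain rule and (11),

$$\imath(v;\Pi^+)-\imath(v;\Pi^+\mid Y)=\imath(v;Y)-\imath(v;Y\mid\Pi^+)\lesssim L(v)-L(v-m). \tag{12}$$

Put $s=\|m\|^2/n\in[0,1]$. By (9), $\|v-m\|^2\approx n(1-s)$. For $A$ and $G$, expanding and using (9) gives
$$L(v)-L(v-m)\approx\tfrac12\langle m,H_Ym\rangle+\lambda^2ns^2/4 .$$
For $B$ we have $\|Bv\|^2/n\approx(1+\mu)p$, and (9) gives $\|B(v-m)\|^2/n\approx(1+\mu)p-\|Bm\|^2/n$. Hence
$$L(v)-L(v-m)\approx\frac{\beta\|Bm\|^2/n-\mu p\beta s}{2(1-\beta s)}+\frac p2\log(1-\beta s).$$
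Expand in $s$, using $\beta(1+\mu)=\mu$ and $\|Bm\|^2/n\lesssim C\|m\|^2$. For all three sources we obtain

$$L(v)-L(v-m)\lesssim\tfrac12\langle m,H_Ym\rangle+C\|m\|^4/n. \tag{13}$$

**Step 4: conclusion.** Combining (12), (13), Lemma 14 and (10),
$$\imath(v;\Pi^+)\lesssim(1-c)\,\imath(v;\Pi^+)+C\,\imath(v;\Pi^+\mid Y).$$
Thus $\imath(v;\Pi^+)\lesssim C\imath(v;\Pi^+\mid Y)$, and (8) gives (4).

For (5), use (10) and $\|m\|^2\le n$ to write $\|m\|^2\le C(U\wedge n)+e'$, with $e'\ge0$ and $\mathbb Ee'\le C\Delta$. Multiplying by $\|m\|^2$ and using the arithmetic-geometric mean inequality gives $\|m\|^4\le C(U\wedge n)^2+2ne'$. By Jensen's inequality, the left side of (5) is at most
$$\mathbb E\|\bar m\bar m^{\mathsf T}+\Sigma\|_F^2\le2\mathbb E\|m\|^4+Cn\Delta .$$
This proves (5). ∎

## C Proof of the lower bounds in Theorems 2 and 3

### C.1 Proof of Proposition 8

Given $(B,\Pi)$, draw $k_i$ samples from $P_{v\mid B,\Pi_i}$ for each $i$, all independently. Call the collection $V=(v^a)$. With $\nu_0=\bigotimes_iP_{v\mid\Pi_i}^{\otimes k_i}$,
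$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)=\sum_ik_i\,I(v;B\mid\Pi_i).$$
Each pair $(v^a,B)$ has the law of $(v,B)$, so $\mathbb EL_B(v^a)=I(v;B)+\mathrm{KL}(P_B\|Q)$.

Consider distinct samples $a,b$ at levels $i\le j$. Since $\mathbb E[S_j\mid B,\Pi_i]=S_i$,
$$\mathbb E\chi(v^a,v^b)=\frac{\beta^2}{2n^2}\mathbb E\operatorname{tr}(S_jB^{\mathsf T}BS_i)=\frac{\beta^2}{2n^2}\mathbb E\operatorname{tr}(S_iB^{\mathsf T}BS_i)\le\frac Cn\big(\mathbb E\|S_i\|_F^2+1\big).$$
Lemmas 9 and 10, with $w^a=v^a$, now give (6). ∎

### C.2 Transcripts

Let $X$ be the source of party 1. By fixing the shared randomness we may assume that the protocol is deterministic. We may also assume $K_2\le n\log d$.

We add a referee who knows $v$ and sends a message after each bit, as a function of $v$ and the past. The parties ignore these messages. Let $\Pi=(\omega_t)$ be the enlarged transcript, possibly cut off at a time determined by the transcript itself. Define
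$$j^\ell=\sum_{t:\ \ell\text{ sends }\omega_t}\log\frac{\mathbb P(\omega_t\mid v,\omega_{<t})}{\mathbb P(\omega_t\mid\omega_{<t})},\qquad\ell=0,1,2,$$
where $0$ denotes the referee. Then $\imath(v;\Pi)=j^0+j^1+j^2$. Conditioning one step at a time shows that $\mathbb Ee^{-j^\ell}\le1$.

**Lemma 15.** *Suppose the sequence of the referee's messages has entropy $O(\log^2n)$. Then $I(v;B)-I(v;B\mid\Pi)\ge\mathbb Ej^2$, and for $Y\in\{X,B\}$,*

$$\mathbb E\big\|\mathbb E[vv^{\mathsf T}\mid Y,\Pi]\big\|_F^2\le C\,\mathbb E\big((j^2)_+\wedge n\big)^2+Cn\Delta. \tag{14}$$

*Proof.* Given $v$, the inputs consistent with a prefix of the transcript form a product set. So $X$ and $B$ remain independent given $v$ and the prefix. It follows that $I(X;\Pi\mid v)\le K_1\log2$, and likewise for $B$. Hence

$$I(X;\Pi)\le(K_1+n)\log2,\qquad I(B;\Pi)\le(K_2+n)\log2, \tag{15}$$

and Proposition 7 applies to both sources.

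The same independence gives
$$\imath(v;\Pi\mid X)-j^0-j^2=\sum_{t:\ 1\text{ does not send }\omega_t}\log\frac{\mathbb P(\omega_t\mid\omega_{<t})}{\mathbb P(\omega_t\mid X,\omega_{<t})}.$$
The exponential of the right side has mean at most one. The same is true of $\imath(v;\Pi\mid B)-j^0-j^1$. By Jensen's inequality, the latter fact gives
$$I(v;B)-I(v;B\mid\Pi)=I(v;\Pi)-I(v;\Pi\mid B)\ge\mathbb Ej^2 .$$

Next, $\mathbb Ej^0=O(\log^2n)$, so $j^0\approx0$ and $\imath(v;\Pi\mid X)\lesssim j^2$. By (4) for the source $X$,
$$\imath(v;\Pi\mid B)\lesssim j^0+j^1\lesssim\imath(v;\Pi)\lesssim Cj^2 .$$
Now apply (5) to each source with $U=C(j^2)_+$. ∎

### C.3 Counting the levels

Put $q_0=\sqrt{n\Delta}=nd^{-1/40}$, and consider the levels $q_i=2^iq_0\le n$ for $i\ge1$. After each bit, the referee announces how many levels the running sum $j^2$ has reached so far. This recursive definition is legitimate, because the running sum involves only the law of the earlier messages. The announcements are determined by $O(\log n)$ crossing times, so their entropy is $O(\log^2n)$.

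Let $\Pi$ be the full transcript. If the party holding $Y$ attains accuracy $\varepsilon$, then
$$\varepsilon n^2\le\mathbb E\langle\hat v,v\rangle^2\le n\,\mathbb E\|\mathbb E[vv^{\mathsf T}\mid Y,\Pi]\|_F .$$
For $d\ge d_0(\varepsilon)$, (14) then gives $\mathbb P(j^2\ge\alpha n)\ge\alpha$ for some $\alpha=\alpha(\varepsilon)>0$.

Let $\Pi_i$ be the transcript cut off just after level $i$ is announced, or the full transcript if this never happens. Write $j^2(\Pi_i)$ for the corresponding sum, and let $D_i,S_i$ be as in Proposition 8. If $q_i\le\alpha n$, then level $i$ is reached with probability at least $\alpha$. Since $\mathbb E(j^2(\Pi_i))_-\le1$, Lemma 15 gives
$$D_i\ge\alpha q_i-1\ge\alpha q_i/2 .$$

A bit $\omega_t$ raises $j^2$ by at most $-\log\mathbb P(\omega_t\mid\omega_{<t})$, which exceeds $x$ with probability at most $2e^{-x}$. So $(j^2(\Pi_i)-q_i)_+$ has second moment $O(\log^2n)$, and (14) gives
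$$\mathbb E\|S_i\|_F^2\le Cq_i^2 .$$

Fix $\eta\in(0,\alpha]$, and let $N$ be the number of levels with $q_i\le\eta n$. Take $k_i=\lfloor\eta n/q_i\rfloor$. Then $k_i\ge\eta n/(2q_i)$ and $\sum_{j\ge i}k_j\le2\eta n/q_i$. By (15) and Proposition 8,
$$(K_2+n)\log2\ \ge\ Nn\Big(\frac{\alpha\eta}4-C\eta^2\Big).$$
Choose $\eta$ so that the bracket is positive. Since $N\ge\frac1{40}\log_2d-C(\eta)$, we obtain $K_2\ge cn\log d$ after increasing $d_0$. ∎

## D Proof of the upper bounds and of Corollary 4

### D.1 Proof of Lemma 6

In the graph model put $W=\bar A-\lambda vv^{\mathsf T}/n$. Given $v$, its entries above the diagonal are independent, centered, bounded by $C/\sqrt d$, and of variance $(1+o(1))/n$. So in both models $W$ obeys the semicircle law, $\|W\|\to2$ in probability, and $\mathbb E\|W\|^2\le C$ [BBK20].

**The bulk.** Let $H^0=\lambda W-\lambda^2I+(\beta Z^{\mathsf T}Z-\mu pI)/n$, and define
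$$F(t)=\frac1t+\lambda^2(t-1)+\frac{\beta}{\gamma(1-\beta t)}-\frac\mu\gamma .$$
Then $F(1)=1$ and $F'(1)=\lambda^2+\kappa-1>0$. Fix $t\in(0,1)$ with $F(t)=1-2c<1$. Put $z=1/t+\lambda^2t>2|\lambda|$, so that $n^{-1}\operatorname{tr}(z-\lambda W)^{-1}\to t$.

Condition on $W$, fix $b\ge0$, and let $g\sim\mathsf N(0,I_n)$. The Sudakov–Fernique inequality, followed by completing the square, gives
$$\begin{aligned}
\mathbb E_Z\sup_{\|y\|=1}\Big[\lambda\langle y,Wy\rangle+\frac{2\beta b\|Zy\|}{\sqrt n}\Big]
&\le2\beta b\sqrt{\frac pn}+\mathbb E_g\sup_{\|y\|=1}\Big[\lambda\langle y,Wy\rangle+\frac{2\beta b\langle g,y\rangle}{\sqrt n}\Big]\\
&\le\frac{2\beta b}{\sqrt\gamma}+z+\beta^2b^2t+o(1).
\end{aligned}$$
Now $\|Zy\|^2/n=\max_b(2b\|Zy\|/\sqrt n-b^2)$, and the maximizer is bounded with high probability. Apply Gaussian concentration on a finite grid of values of $b$, and maximize over $b$. This gives $\lambda_{\max}(H^0)\le F(t)+o(1)$.

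With high probability, $|\langle y,(H-H^0)y\rangle|\le C|\langle y,v\rangle|/\sqrt n$ for all unit $y$. Hence the second eigenvalue of $H$ is at most $1-c$, and any unit eigenvector with eigenvalue at least $1-c/2$ has the stated overlap. It remains to show that such an eigenvalue exists.

**The outlier in the Gaussian model.** Rotate so that $v/\sqrt n=e_1$, and write
$$H=\begin{pmatrix}H_{11}&h^{\mathsf T}\\h&H_\perp\end{pmatrix}.$$
Then $H_{11}\to0$, and $H_\perp$ is a compression of $H^0$, built from blocks $W_\perp,Z_\perp$. Given these blocks, $h$ is centered Gaussian with covariance $(\lambda^2I+\mu\beta Z_\perp^{\mathsf T}Z_\perp/n)/n$.

The matrix $\mathsf R=(I-H_\perp)^{-1}$ is positive and bounded with high probability. Put $s=\operatorname{tr}\mathsf R/n$. We use the standard resolvent identities, obtained by Gaussian integration by parts and by applying the Sherman–Morrison formula to the rows of $Z_\perp$:
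$$\frac\lambda n\operatorname{tr}(W_\perp\mathsf R)=\lambda^2s^2+o(1),\qquad\frac\beta{n^2}\operatorname{tr}(Z_\perp^{\mathsf T}Z_\perp\mathsf R)=\frac{\beta s}{\gamma(1-\beta s)}+o(1).$$
They give
$$\langle h,\mathsf Rh\rangle=f(s)+o(1),\qquad f(s)=\lambda^2s+\frac{\mu\beta s}{\gamma(1-\beta s)} .$$
Taking the trace of $\mathsf R(I-H_\perp)=I$ gives $s(F(s)-1)=o(1)$. Direct calculation shows that $s(F(s)-1)=(1-s)(1-f(s))$.

Along any convergent subsequence, therefore, either $f(s)\to1$ or $f(s)\to f(1)=\lambda^2+\kappa>1$. The vector $y=(1,\mathsf Rh)$ then satisfies
$$\langle y,(H-I)y\rangle=H_{11}-1+\langle h,\mathsf Rh\rangle\ge-o(1).$$
So $\lambda_{\max}(H)\ge1-o(1)$.

**The outlier in the graph model.** Let
$$\Phi=\sup_{x\in[-1,1]^n}\big(\langle x,Hx\rangle-(1-c/2)\|x\|^2\big)\ge0 .$$
In the Gaussian model, the component of $\varphi$ orthogonal to $v$ has a uniformly random direction. Truncating the coordinates of $\sqrt n\varphi$ at a large constant, and rescaling, shows that $\Phi\ge c''n$ with high probability for some $c''>0$.

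Apply Lemma 13 conditionally on $(v,B)$, on the event $\|B\|\le C\sqrt n$. It gives $\mathbb E\Phi\ge c''n/2$ in the graph model. Since $\mathbb E\Phi^2\le Cn^2$, we have $\Phi>0$ with probability bounded away from zero. On that event $\lambda_{\max}(H)>1-c/2$. ∎

### D.2 Analysis of the protocol

Suppose $M=M_1+M_2$ satisfies the promise of Corollary 4, with top eigenvalue $\theta$ and eigenvector $\varphi$. Then $x_{t+1}=Mx_t+e_t$. Given the past, $e_t$ is centered, $\|e_t\|\le2\delta\sqrt n$, and $\mathbb E\langle e_t,\varphi\rangle^2\le2\delta^2$.

If $\delta\le c$ and $\|x_0\|\le2\sqrt n$, the component of $x_t$ orthogonal to $\varphi$ has norm at most $2\sqrt n$ for all $t$. The other component is
$$\langle x_t,\varphi\rangle=\theta^t\Big(\langle x_0,\varphi\rangle+\sum_{s<t}\theta^{-s-1}\langle e_s,\varphi\rangle\Big).$$
We have $\mathbb P(|\langle x_0,\varphi\rangle|\ge1/2)>0.6$, and the sum is a martingale with variance $O(\delta^2)$. For small $\delta$, Doob's inequality shows that with probability above $0.55$ the bracket stays at least $1/4$ in absolute value. The protocol then stops within $O(\log n)$ steps, at a direction within $4/R$ of $\pm\varphi$.

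Each message is an integer point in a ball of radius $O(\sqrt n)$, so it can be encoded in $O(n)$ bits. The parties abort if a message leaves this ball or the time limit is exceeded.

This proves the upper bound in Corollary 4 and, with Lemma 6, the upper bounds in Theorems 2 and 3. Conversely, the Gaussian instance satisfies the promise with high probability, by Lemma 6. Any protocol for Corollary 4 with $\eta\le c'/2$ therefore achieves weak recovery, and Theorem 3 gives the lower bound. ∎

## E Proof of Theorem 5

The upper bound follows by sending $G$ and applying Theorem 1. The factor $1-d/n$ in (1) changes the law of $G$ by $o(1)$ in total variation. For the lower bound we use the following substitute for Proposition 7.

**Lemma 16.** *Fix $d>1$ and let $Y\in\{G,B\}$. If $\Pi$ has entropy $o(n\log n)$ and $I(v;\Pi\mid Y)=o(n)$, then $I(v;\Pi)=o(n)$ and $\mathbb E\|\mathbb E[vv^{\mathsf T}\mid Y,\Pi]\|_F^2=o(n^2)$.*

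*Proof.* For $B$ this is Proposition 7 with its parameter $d$ set equal to $n$.

For $G$, put $k=\lfloor(\log n)/5\rfloor$. Define $\Pi^+=(\Pi,v_J,m)$ and $\Sigma$ as in Appendix B, but with mesh $1/k$. Then $\Pi^+$ has entropy $o(n\log n)$, $I(v;\Pi^+\mid G)=o(n)$, and $\mathbb E|\langle v-m,m\rangle|=o(n)$. Lemma 12 gives $\mathbb E\|m\|^4=o(n^2)$, which proves the second assertion.

Let $\vartheta=\lambda\sqrt{(1-d/n)/d}$, so that $|\vartheta|\le|\lambda|<1$. Put $w_i=(v_i-m_i)/(1+|m_i|)$. Then $|w_i|\le1$ and $|w_i-v_i|\le2|m_i|$. Draw $k$ independent samples of $v$ given $(G,\Pi^+)$, with corresponding vectors $w^a$, and set
$$\pi_{ij}=\prod_{a=1}^k(1+\vartheta w^a_iw^a_j),\qquad T=\sum_{ij\in G}\log\pi_{ij}-\frac dn\sum_{i<j}(\pi_{ij}-1).$$
Then $\mathbb E_Qe^T\le1$. By convexity in $|\Sigma_{ij}|\in[0,1]$,
$$\mathbb E[\pi_{ij}\mid G,\Pi^+]\le(1+|\Sigma_{ij}|+k^{-2})^k\le3+3^k|\Sigma_{ij}| .$$
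The subtracted term in $T$ therefore has mean at most $Cn+d\,3^kn^{3/4}=O(n)$. Lemma 9 with $\nu_0=P_{v\mid\Pi^+}^{\otimes k}$, divided by $k$, gives
$$I(v;G\mid\Pi^+)\ge\mathbb E\sum_{ij\in G}\log(1+\vartheta w_iw_j)-o(n).$$
On the other hand, bounding the terms from non-edges by $\log(1+x)\le x$,
$$I(v;G)\le\mathbb E\log\frac{dP_{G\mid v}}{dQ}\le\mathbb E\sum_{ij\in G}\log(1+\vartheta v_iv_j)+O(1).$$
Subtracting, and using the Cauchy–Schwarz inequality,
$$I(v;\Pi^+)-I(v;\Pi^+\mid G)\le C\,\mathbb E\sum_i\deg(i)|m_i|+o(n)=o(n).$$
Hence $I(v;\Pi)\le I(v;\Pi^+)=o(n)$. ∎

Fix the shared randomness, and let $\Pi_t$ consist of the first $t$ messages. Suppose that $I(v;\Pi_t)=o(n)$, as holds for $t=0$. The first assertion of Lemma 15 holds without a referee, for every $d$, and symmetrically for either source. It gives $I(v;\Pi_t\mid Y)\le I(v;\Pi_t)$.

If the holder of $Y$ speaks next, then $I(v;\Pi_{t+1}\mid Y)=I(v;\Pi_t\mid Y)=o(n)$. Lemma 16 gives $I(v;\Pi_{t+1})=o(n)$. After $r$ steps, the second assertion of Lemma 16 shows that every estimator available to either party has accuracy $o(1)$. ∎
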